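# Sampling Lower Bounds for Deep Models of Interactions Across Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A network built from exchangeable matrix or tensor layers takes the whole data array as input, so large arrays must be subsampled. We ask how many entries have to be read to reproduce one output to within $\varepsilon$. We consider mean-pooling networks with bounded inputs and layers that are 1-Lipschitz in the maximum norm, on $D$-dimensional arrays in which a fraction of about $p$ of every axis-parallel line is observed.

The answer depends on the fractional edge cover number $\rho$ of the family of index sets that the layers hold fixed when pooling. Put $\gamma=1/(\rho-1)$. For every $\tau>0$ and all small $p$ and $\varepsilon$, we construct a network of depth $O(\log(1/p))$ for which every algorithm reads at least $p^{-\gamma+\tau}\varepsilon^{-2}$ entries in the worst case. Its width is polynomial in $1/p$, and polylogarithmic for the full exchangeable layer, where $\gamma=D-1$. A nonadaptive estimator reads $p^{-\gamma}\varepsilon^{-2}$ entries, up to logarithms and a factor polynomial in the depth.

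Running the network on a subsample chosen without seeing the values is much less efficient. For the full layer, when $\varepsilon^{-2}$ is large compared with $\log(2/p)$, this can require order $p^{1-D}\varepsilon^{-2D}$ entries, and a random subarray is already nearly optimal.

## 1. Introduction

Consider a table of the ratings that $N$ users give to $M$ movies, of which a fraction $p$ has been observed. Hartford, Graham, Leyton-Brown and Ravanbakhsh (2018) process such a table with *exchangeable matrix layers*, which update each entry from its own value and the means of its row, its column and the whole table. For a $D$-dimensional array, their layer has one term for each subset of the axes. The number of parameters does not depend on the size of the array.

The cost of a prediction does, because every output depends on every observation. When the data did not fit in memory, Hartford et al. ran the network on a subsample, consisting either of uniformly chosen entries or of a random submatrix. Both choices reduced accuracy, the second by less. They suggested that a sampler designed around the dependencies between hidden units would do better, and left this open.

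We study how much can be gained in the worst case. For bounded inputs, 1-Lipschitz layers and evenly spread observations, the number of entries needed for error $\varepsilon$ is as follows.

| Layer | Network run on a subsample | Arbitrary algorithm |
|---|---|---|
| Matrix layer | $p^{-1}\varepsilon^{-4}$ | $p^{-1}\varepsilon^{-2}$ |
| Full tensor layer | $p^{1-D}\varepsilon^{-2D}$ | $p^{1-D}\varepsilon^{-2}$ |
| General pooling pattern | at least $p^{-\gamma}\varepsilon^{-2-2\gamma}$ | $p^{-\gamma}\varepsilon^{-2}$ |

The upper bounds omit logarithms and factors polynomial in the depth. The subsample lower bounds assume that the choice of entries does not depend on their values, and that $\varepsilon^{-2}$ exceeds a constant multiple of $\log(2/p)$. The lower bounds for arbitrary algorithms hold for small $p$ and $\varepsilon$, lose an arbitrarily small power of $p$, and use networks that grow with $1/p$.

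Thus, for the full layer, changing only the sampler cannot substantially improve on a random subarray. Changing the estimator improves the dependence on $\varepsilon$, but nothing improves the exponent of $p$. That exponent is set by the architecture. For user–item–tag data, for instance, it is $2$ for the full layer and $1/2$ for a layer that keeps only per-user, per-item and per-tag means.

Section 2 defines the problem and states the results for matrices. Section 3 explains the ideas and reviews earlier work. Section 4 gives the general theorems for tensors. The proofs are in the appendix.

## 2. Exchangeable Matrix Networks

Let $\mathbb I\subseteq[N]\times[M]$ be the set of observed entries, called the *mask*. The input is a function $X:\mathbb I\to[-1,1]^K$.

**Definition 2.1 (nonexpansive matrix network).** A network of depth $L$ and width $K$ sets $H^0=X$ and, for $t=1,\dots,L$,
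$$H^t(i,j)=\phi_t\big(H^{t-1}(i,j),\,r_i,\,c_j,\,g\big).$$
Here $r_i$, $c_j$ and $g$ are the means of $H^{t-1}$ over the observed entries of row $i$, column $j$ and the whole matrix. Each $\phi_t:\mathbb R^{4K}\to\mathbb R^K$ is 1-Lipschitz in the maximum norm.

**Relation to the original layer.** In Hartford et al., $\phi_t$ is an affine map followed by an activation. If the layers have Lipschitz constants $\Lambda_t$, rescaling them gives a nonexpansive network, with $\varepsilon$ replaced by $\varepsilon/\prod_t\Lambda_t$. Conversely, the maps $\phi_t$ in our lower bounds are built from affine maps, minima and maxima. Each is therefore a stack of the original layers with ReLU activations, of which only the first pools. The Lipschitz bound applies to this stack as a whole.

**Sparse inputs.** A mask is *$p$-balanced* if the observed fraction of every row and column lies in $[p/2,2p]$. A *Bernoulli$(p)$ mask* contains each cell independently with probability $p$.

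**Reading entries.** An algorithm is given the network, the mask and a target entry $e^*\in\mathbb I$. Reading an entry $e$ reveals all of $X(e)$. The algorithm is *$\varepsilon$-accurate* if, for every $X$, its answer is within $\varepsilon$ of $H^L(e^*)$ in the maximum norm with probability at least $2/3$. Its cost is the largest number of entries it may read. Computation and access to the mask are free.

A *subsampling scheme* is an algorithm of a special form. It draws a set $\mathbb J\subseteq\mathbb I$ containing $e^*$, independently of $X$, and runs the network with $\mathbb J$ as the mask. The law of $\mathbb J$ may depend arbitrarily on the mask, the network and the target. Uniform and conditional sampling, with the target added, are both of this form.

Throughout, $0<p,\varepsilon\le1$, and $\tilde O$ hides factors polynomial in $L$ and $\log(3K/(p\varepsilon))$.

**Theorem 2.1.** *For nonexpansive matrix networks and $p$-balanced masks, the following hold.*

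1. *If $\varepsilon^{-2}\ge C\ln(2/p)$ for a large constant $C$, there are a mask and a network of width $1$ and depth $O(\log(1/(p\varepsilon)))$ for which every $\varepsilon$-accurate subsampling scheme costs $\Omega(p^{-1}\varepsilon^{-4})$. Sampling a random submatrix always achieves $\tilde O(p^{-1}\varepsilon^{-4})$.*
2. *Fix $\tau>0$. For all sufficiently small $p$ and all $\varepsilon\le1/8$, there are a mask and a network of depth $O(\log(1/p))$ and width $(\log(1/p))^{O(1)}$ for which every $\varepsilon$-accurate algorithm costs at least $p^{-1+\tau}\varepsilon^{-2}$.*
3. *There is always a nonadaptive $\varepsilon$-accurate algorithm of cost $\tilde O(p^{-1}\varepsilon^{-2})$.*

## 3. Subsampling and Its Alternatives

This section describes informally why the three parts of Theorem 2.1 hold.

### 3.1 Running the Network on a Subsample

The mean of $k$ random signs has size about $k^{-1/2}$. Taking its absolute value turns this noise into a bias that later averaging cannot remove. A network can also carry the bias back to the target from any short row or column that a random walk is likely to reach.

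An accurate subsample must therefore trap the walk among rows and columns that each retain about $\varepsilon^{-2}$ entries. In a random mask, such a trap needs about $1/(p\varepsilon^2)$ rows, and hence $p^{-1}\varepsilon^{-4}$ entries.

### 3.2 Arbitrary Algorithms

A better estimator computes many row and column means crudely, and uses a few accurate ones to correct the bias. About $4^j/p$ rows and columns are evaluated to accuracy $2^j\varepsilon$, so each scale $j$ costs $p^{-1}\varepsilon^{-2}$.

To show that nearly $1/p$ accurate evaluations are necessary, we hide a polynomial in each row and column at each depth. Each entry has a label that relates one value of a polynomial to polynomials at the previous depth. Distinct polynomials rarely agree, so the network can identify the right one by averaging, with almost no loss of signal.

An algorithm needs several values to determine a polynomial, and the number of labels it needs at least doubles with each layer. This growth can stop only when its rows and columns span many entries, which requires nearly $1/p$ of them. Finally, we encode the labels in coins of bias $O(\varepsilon)$, so that each of these rows and columns costs order $\varepsilon^{-2}$ reads.

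### 3.3 Related Literature

The closest work is that of Sato, Yamada and Kashima (2022). They show that neighbor sampling evaluates a Lipschitz message-passing network of fixed depth $L$ with $\varepsilon^{-2L}$ queries, up to logarithms. They prove a lower bound of order $\varepsilon^{-2}$ for one layer and leave deeper networks open. For repeatedly nested expectations with Lipschitz links, Syed and Wang (2023) achieve cost $\varepsilon^{-2(1+\delta)}$ at each fixed depth, with a constant that grows at least exponentially in the depth; see also Sun, Wang and Blanchet (2026). Part 2 of Theorem 2.1 shows that, without a density assumption, matrix networks of width polynomial in $L$ can require $2^{\Omega(L)}\varepsilon^{-2}$ reads. We know of no earlier lower bound for this problem in terms of the density or the pooling pattern.

Error bounds for networks run on random substructures appear in, for example, Maskey et al. (2022) and Levin and Chandrasekaran (2026). Our bound for random subarrays is a standard argument of this kind, included for completeness.

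Our estimator uses multilevel Monte Carlo (Heinrich, 1998; Giles, 2008), in a recursion resembling multilevel Picard iteration (E et al., 2021). Sharing samples between states goes back at least to Rust (1997), and is used for graph networks by Balın and Çatalyürek (2023). We add a choice of shared samples whose shape comes from the dual of a covering program.

The lower bounds use polynomial secret sharing (Shamir, 1979), the connection between dual distance and query complexity (Ben-Sasson, Harsha and Raskhodnikova, 2005), and the fractional cover bound (Friedgut and Kahn, 1998; Atserias, Grohe and Marx, 2013). Proposition 4.5 adapts the idea of bounding a spectral radius through an orientation of edges, as in Hayes (2006).

## 4. Extension to Tensors

Fix $D\ge2$, and let $\mathbb I\subseteq[N_1]\times\dots\times[N_D]$. All constants may depend on $D$. For $S\subsetneq[D]$, a *slice of type $S$* is obtained by fixing the indices on the axes in $S$. Write $f_S(e)$ for the slice of type $S$ through $e$, and $\Pi_SH(e)$ for the mean of $H$ over its observed entries.

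A *fiber* is a slice with $|S|=D-1$. The mask is *$p$-balanced* if every fiber has observed fraction in $[p/2,2p]$. Every slice then has the same property.

**Definition 4.1 (pooling pattern).** A pattern is a family $\mathcal S$ of proper subsets of $[D]$ whose union is $[D]$. A nonexpansive network with this pattern has input $H^0=X:\mathbb I\to[-1,1]^K$ and layers
$$H^t(e)=\phi_t\Big(H^{t-1}(e),\ \big(\Pi_SH^{t-1}(e)\big)_{S\in\mathcal S}\Big)\in\mathbb R^K,$$
where each $\phi_t$ is 1-Lipschitz in the maximum norm. Define
$$\rho=\min\Big\{\sum_{S\in\mathcal S}y_S:\ y\ge0,\ \sum_{S\ni d}y_S\ge1\text{ for all }d\Big\},\qquad \gamma=\frac1{\rho-1}.$$

Summing the constraints gives $\rho\ge D/(D-1)>1$. The *full layer* of Hartford et al. uses all proper subsets and has $\gamma=D-1$. If only the sets of size at most $r$ are used, then $\rho=D/r$ and $\gamma=r/(D-r)$.

Algorithms and subsampling schemes are defined as in Section 2.

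**Theorem 4.1 (subsampling schemes).** *There are constants $C,c>0$ such that the following hold for every pattern.*

*(a) Suppose that $N\ge2$ and $C\ln N\le\varepsilon^{-2}\le pN/(C\ln N)$. There is a nonexpansive network of width $1$ and depth $O(\log N)$ with the following property. With probability at least $0.99$, a Bernoulli$(p)$ mask in $[N]^D$ is $p$-balanced and, for every target, every $\varepsilon$-accurate subsampling scheme costs at least $c\,p^{-\gamma}\varepsilon^{-2-2\gamma}$.*

*(b) For every nonexpansive network and $p$-balanced mask, sampling a random subarray gives an $\varepsilon$-accurate scheme of cost $\tilde O(p^{1-D}\varepsilon^{-2D})$.*

**Theorem 4.2 (arbitrary algorithms).** *Fix a pattern and $\tau>0$. For all sufficiently small $p$ and all $\varepsilon\le1/8$, there are a $p$-balanced mask, a target and a nonexpansive network for which every $\varepsilon$-accurate algorithm, even an adaptive one, costs at least*
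$$p^{-\gamma+\tau}\varepsilon^{-2}.$$
*The network has depth $O(\log(1/p))$ and width $p^{-O(1)}$. For the full layer, its width is $(\log(1/p))^{O(1)}$. The exponents in the width depend on $\tau$.*

**Theorem 4.3 (matching estimator).** *For every pattern, nonexpansive network, $p$-balanced mask and $\delta\in(0,1)$, a nonadaptive algorithm has error at most $\varepsilon$ with probability at least $1-\delta$ and costs*
$$O\Big(p^{-\gamma}\varepsilon^{-2}\big(L\ln\tfrac{3K}{\varepsilon\delta}\big)^{O(D)}\Big).$$

For the networks of Theorem 4.2 and constant $\delta$, the last factor is polylogarithmic in $1/(p\varepsilon)$. Hence neither $\gamma$ nor the exponent $2$ can be improved.

Both lower bounds rest on one property of random masks. Let $\mathcal M$ be the family of maximal members of $\mathcal S$, and let $m=|\mathcal M|$. Restricting to $\mathcal M$ does not change $\rho$. In the lower bounds, all slices have types in $\mathcal M$, so every entry lies in exactly $m$ slices.

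For a set $V$ of slices, let $\mathbb I(V)$ be the set of observed entries whose $m$ slices all belong to $V$. For a positive integer $\kappa$, call the mask *$(\kappa,v)$-thin* if $|\mathbb I(V)|\le\kappa|V|$ whenever $|V|\le v$.

**Proposition 4.4.** *Let $\zeta=mN^D(3pv^{1/\gamma}/\kappa)^\kappa$. If $\zeta\le1/2$, a Bernoulli$(p)$ mask in $[N]^D$ is $(\kappa,v)$-thin with probability at least $1-2\zeta$.*

A small subsample of a thin mask cannot trap a random walk. The *walk on $\mathbb J$* moves from $e$ by choosing $S\in\mathcal M$ uniformly, and then a uniform entry of $\mathbb J\cap f_S(e)$.

**Proposition 4.5.** *Let $\mathbb I$ be $(\kappa,v)$-thin, let $k\ge4m\kappa$, and let $\mathbb J\subseteq\mathbb I$ have at most $kv/m$ entries. Let $\mathbb J_k$ consist of the entries of $\mathbb J$ all of whose slices contain at least $k$ entries of $\mathbb J$. From any start, the walk lies in $\mathbb J_k$ at all times $0,\dots,t$ with probability at most $|\mathbb J|^{1/2}\exp(-t/(4m^2))$.*

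A thin mask also supports a secret that few slices cannot determine. Let $\mathbb B\subseteq[n]^D$ be $(\kappa,v)$-thin. Put $b=m\kappa(m+2)$, and let $h$ be the least integer with $2^{h-1}>mn^D$. Give each $e\in\mathbb B$ a color $\chi(e)$, so that entries in a common slice have different colors. Let $\alpha$ be an injection from $\{\text{colors}\}\times\mathcal M\times[h]$ into a finite field $\mathbb F$.

For each slice $f$ and $t\in[h]$, let $P_f^t$ be an unknown polynomial over $\mathbb F$ of degree less than $2b$, and put $P_f^0=0$. The *labels* of $e\in\mathbb B$ are
$$g^t_{e,S}=\Big(P^t_{f_S(e)}-\sum_{S'\in\mathcal M}P^{t-1}_{f_{S'}(e)}\Big)\big(\alpha(\chi(e),S,t)\big),\qquad S\in\mathcal M,\ t\in[h].\tag{1}$$
They are linear forms in the unknown coefficients.

**Proposition 4.6.** *If $|V|\le v$, then no form $P^h_f(0)$ is an $\mathbb F$-linear combination of labels of entries in $\mathbb B(V)$.*

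## Conclusion

For nonexpansive mean-pooling networks on balanced masks, the fractional edge cover number of the pooling pattern determines how the worst-case number of entries read depends on the density. For the full layer, random subarrays are nearly optimal among subsampling schemes at small $\varepsilon$, while a different estimator reduces $\varepsilon^{-2D}$ to $\varepsilon^{-2}$.

These are worst-case results, and trained networks may be easier. We have not optimized the dependence on depth, and we do not claim that Theorem 4.1(a) is tight for other patterns. The mask in Theorem 4.2 is a random mask with duplicated indices. We leave open whether the same bound holds at polylogarithmic width for Bernoulli masks, or for all patterns.

## Appendix A. Notation and Cited Results

- $\mathbb I$ is the mask, $\mathbb J$ a subsample, and $e^*$ the target.
- $\mathcal S$ is the pattern, $\mathcal M$ its maximal members, and $m=|\mathcal M|$.
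- $|\cdot|_\infty$ is the maximum norm, and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$.

Besides textbook inequalities and Hall's theorem, we use three results.

- **Fractional cover bound** (Friedgut and Kahn, 1998; Atserias, Grohe and Marx, 2013). Let $y$ be a fractional edge cover of $[D]$ by $\mathcal M$, and let $V_S$ be a set of slices of type $S$. At most $\prod_S|V_S|^{y_S}$ cells $e$ satisfy $f_S(e)\in V_S$ for every $S\in\mathcal M$.
- **Khinchin's inequality** (Szarek, 1976). The mean of $k$ independent uniform signs has expected absolute value at least $(2k)^{-1/2}$.
- **Rio's inequality** (Rio, 2009). If $q>2$, $Y,Z\in L^q$ and $\mathbb E[Z\mid Y]=0$, then $\|Y+Z\|_q^2\le\|Y\|_q^2+(q-1)\|Z\|_q^2$.

In the upper bounds we assume that $\phi_t(0)=0$, so that $|H^t(e)|_\infty\le1$. This loses no generality, since we can subtract from $H^t$ its constant value on the zero input.

## Appendix B. Proofs

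### B.1 Proof of Proposition 4.4

Let $1\le u\le v$. There are at most $(mN^D)^u$ sets of $u$ slices. By the fractional cover bound, each spans at most $u^\rho$ cells. The probability that at least $\kappa u$ of these cells are observed is at most
$$\binom{\lfloor u^\rho\rfloor}{\kappa u}p^{\kappa u}\le\Big(\frac{3pu^{\rho-1}}{\kappa}\Big)^{\kappa u}.$$
Since $\rho-1=1/\gamma$, the total failure probability is at most $\sum_{u\ge1}\zeta^u\le2\zeta$. ∎

### B.2 Proof of Proposition 4.5

At most $m|\mathbb J|/k\le v$ slices contain $k$ or more entries of $\mathbb J$. By thinness, every $E\subseteq\mathbb J_k$ therefore meets at least $|E|/\kappa$ slices. Hall's theorem assigns each entry of $\mathbb J_k$ to one of its slices, so that no slice receives more than $\kappa$ entries.

In this proof, $\Pi_S$ averages within $\mathbb J$. It is an orthogonal projection on $\ell^2(\mathbb J)$, whose norm we write as $\|\cdot\|$. The transition operator of the walk is $T=m^{-1}\sum_S\Pi_S$.

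Let $\psi\neq0$ be supported on $\mathbb J_k$, and let $\psi_S$ be its restriction to the entries assigned to slices of type $S$. Cauchy–Schwarz within each slice gives
$$\|\Pi_S\psi_S\|^2\le\frac\kappa k\|\psi_S\|^2\le\frac{\|\psi_S\|^2}{4m}.$$
Choose $S$ with $\|\psi_S\|\ge\|\psi\|/\sqrt m$. Then
$$\|\psi_S\|^2=\langle\Pi_S\psi_S,\psi\rangle+\langle\psi_S,\psi-\Pi_S\psi\rangle\le\|\psi_S\|\Big(\frac{\|\psi\|}{2\sqrt m}+\|\psi-\Pi_S\psi\|\Big).$$
Hence $\|\psi-\Pi_S\psi\|\ge\|\psi\|/(2\sqrt m)$, and
$$0\le\langle\psi,T\psi\rangle=\|\psi\|^2-\frac1m\sum_{S'}\|\psi-\Pi_{S'}\psi\|^2\le\Big(1-\frac1{4m^2}\Big)\|\psi\|^2.$$
So the principal submatrix $T_k$ of $T$ on $\mathbb J_k$ has norm at most $1-1/(4m^2)$. For a start $e\in\mathbb J_k$, the probability in question is $(T_k^t\mathbf 1)(e)\le\|T_k\|^t|\mathbb J|^{1/2}$. For any other start it is zero. ∎

### B.3 Proof of Proposition 4.6

Suppose that
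$$P^h_{f^*}(0)=\sum_{t,e,S}\lambda^t_{e,S}\,g^t_{e,S}\tag{2}$$
holds identically for some slice $f^*$, with $e$ ranging over $\mathbb B(V)$. Let $W_t=\{(e,S):\lambda^t_{e,S}\ne0\}$. Only labels with $t=h$ involve $P^h_{f^*}$, so $W_h$ is nonempty. We show that $|W_{t-1}|\ge2|W_t|$ for $2\le t\le h$.

Say that a slice *meets* the pair $(e,S)$ if it contains $e$. The pairs in $W_t$ involve at least $|W_t|/m$ entries, all of whose slices lie in $V$. By thinness, at least $|W_t|/(m\kappa)$ slices meet a pair in $W_t$. Each pair meets $m$ slices, so at most $m|W_t|/b$ slices meet more than $b$ pairs. The number of slices that meet between $1$ and $b$ pairs is therefore at least
$$|W_t|\Big(\frac1{m\kappa}-\frac mb\Big)=\frac{2|W_t|}{b}.$$

Let $f$ be one of these slices. The terms of (2) involving $P_f^{t-1}$ must cancel. They come from the pairs of $W_t$ that $f$ meets, and from the pairs $(e,S)\in W_{t-1}$ with $f_S(e)=f$. These terms evaluate $P_f^{t-1}$ at distinct points, because $\alpha$ is injective and the entries of $f$ have distinct colors.

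Evaluations at up to $2b$ distinct points are linearly independent on polynomials of degree less than $2b$. So more than $b$ pairs $(e,S)\in W_{t-1}$ satisfy $f_S(e)=f$. Different slices $f$ give disjoint sets of such pairs, and thus $|W_{t-1}|\ge2|W_t|$.

It follows that $|W_1|\ge2^{h-1}>mn^D$, which exceeds the total number of pairs. ∎

### B.4 Proof of Theorem 4.1

**(a)** Put
$$k=\Big\lfloor\frac1{3200\varepsilon^2}\Big\rfloor,\qquad\kappa=\Big\lfloor\frac k{4m}\Big\rfloor,\qquad v=\Big(\frac\kappa{6p}\Big)^\gamma.$$
Proposition 4.4 applies with $\zeta=mN^D2^{-\kappa}$. By Chernoff's bound, the mask fails to be $p$-balanced with probability at most $2DN^{D-1}\exp(-pN/8)$. For large $C$, it is thus both balanced and $(\kappa,v)$-thin with probability at least $0.99$. Fix such a mask.

Let $t_0=\lceil4m^2\ln(2N^{D/2})\rceil$, and consider the network
$$H^1=\max_{S\in\mathcal M}|\Pi_SX|,\qquad H^{t+1}=\max\Big(H^t,\ \frac1m\sum_{S\in\mathcal M}\Pi_SH^t\Big)\quad(1\le t\le t_0).$$
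Let $X$ consist of independent uniform signs. On the full mask, the output is at most the largest absolute slice mean of $X$. By Hoeffding's inequality, this exceeds $\varepsilon$ with probability at most $2mN^D\exp(-\varepsilon^2pN/4)\le0.01$.

Now fix $\mathbb J\ni e^*$ with $|\mathbb J|\le kv/m$, and run the network on $\mathbb J$. Let $\vartheta$ be the first time at which the walk $(e_t)$ is outside $\mathbb J_k$. Induction on $t$ gives
$$H^{t+1}(e)\ge\mathbb E_e\big[H^1(e_\vartheta)\,\mathbf 1\{\vartheta\le t\}\big],$$
where the expectation is over the walk from $e$. Indeed, for $e\notin\mathbb J_k$ we use $H^{t+1}\ge H^1$, and otherwise we use $H^{t+1}\ge TH^t$.

Let $\nu(e)$ be the probability, starting from $e^*$, that $\vartheta\le t_0$ and $e_\vartheta=e$. It does not depend on $X$, and Proposition 4.5 gives $\sum_e\nu(e)\ge1/2$. For each $e\in\mathbb J\setminus\mathbb J_k$, choose a slice through $e$ with $k_e<k$ entries of $\mathbb J$, and let $Y_e$ be the mean of $X$ over those entries. The output is at least $Z=\sum_e\nu(e)|Y_e|$.

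Khinchin's and Minkowski's inequalities give
$$\mathbb EZ\ge\sum_e\frac{\nu(e)}{\sqrt{2k_e}}\ge\max\Big(\frac{\|Z\|_2}{\sqrt2},\ \frac1{2\sqrt{2k}}\Big).$$
In particular $\mathbb EZ\ge20\varepsilon$. By the Paley–Zygmund inequality, $\Pr(Z>2\varepsilon)\ge0.9^2/2=0.405$. So the error exceeds $\varepsilon$ with probability at least $0.395>1/3$.

Since $\mathbb J$ is independent of $X$, we may average over $\mathbb J$ and then fix an input on which the scheme fails. Finally, $kv/m\ge c\,p^{-\gamma}\varepsilon^{-2-2\gamma}$.

**(b)** Put $\xi=\varepsilon/(16DL)$ and $s=\lceil C'p^{-1}\xi^{-2}\ln(3LK/(p\varepsilon))\rceil$, with $C'$ large. On each axis $d$, choose a uniform set of $\min(s,N_d)$ indices and add the index of the target. Let $E_d$ denote averaging over the whole axis, and $\hat E_d$ averaging over the chosen indices. For a set $U$ of axes, write $E_U$ and $\hat E_U$ for the corresponding products.

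Let $\psi$ be the indicator of $\mathbb I$, or a channel of one of the true activations $H^0,\dots,H^{L-1}$, extended by zero. For $d\notin U$, the function $E_U\psi$ is bounded by $1$, and its mean square along axis $d$ is at most $2p$. Condition on the choices for the other axes. Bernstein's inequality remains valid without replacement (Hoeffding, 1963, Theorem 4), and adding the target changes an average by at most $2/s\le p\xi$. Hence, at each chosen point,
$$\Pr\big(|(\hat E_d-E_d)E_U\psi|>2p\xi\big)\le2\exp(-sp\xi^2/6).$$
There are at most $(LK+1)D2^D(s+1)^D$ such events, so with probability at least $0.9$ none occurs. Replacing one axis at a time then gives $|\hat E_U\psi-E_U\psi|\le2Dp\xi\le p/8$ throughout the subarray.

A slice mean is a ratio of two such averages, with true denominator at least $p/2$. The subarray therefore reproduces every slice mean of the true activations to within $16D\xi=\varepsilon/L$. By nonexpansiveness, the error after $t$ layers is at most $t\varepsilon/L$.

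On the same event, the subarray has at most $3p(s+1)^D$ observed entries. Replacing any larger sample by $\{e^*\}$ gives the stated cost. ∎

### B.5 Proof of Theorem 4.2

**The mask.** We may assume that $\tau<\gamma$. Put
$$n=\lceil p^{-1}\ln^2(1/p)\rceil,\qquad v=p^{-\gamma+\tau/2},\qquad\kappa=\lceil2\gamma(D+1)/\tau\rceil.$$
In Proposition 4.4 we have $\zeta\le mn^Dp^{D+1}$, which tends to zero with $p$. Together with Chernoff's bound, this shows that for small $p$ there is a $p$-balanced, $(\kappa,v)$-thin mask $\mathbb B\subseteq[n]^D$.

Form $\mathbb I$ by replacing every index on every axis by $R$ copies, where $R$ is chosen in Appendix C. Each entry or slice of $\mathbb I$ lies *over* an entry or slice of $\mathbb B$. The mask $\mathbb I$ is $p$-balanced. Fix any target in $\mathbb I$ and a type $S^*\in\mathcal M$. Let $f^*$ be the slice of $\mathbb B$ of type $S^*$ under the target.

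**The hidden data.** Let $\sigma$ be the largest number of entries in a slice of $\mathbb B$. A greedy coloring $\chi$ uses at most $m\sigma$ colors. Let $\mathbb F$ be the smallest field of characteristic $2$ that admits the injection $\alpha$. Draw the polynomials $P_f^t$, $t\in[h]$, independently and uniformly. The *secret* is the uniform bit
$$\omega=\operatorname{Tr}P^h_{f^*}(0),$$
where $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ is the trace.

Write each label (1) in a fixed basis over $\mathbb F_2$. Split each of its bits into $mr$ *pieces*, which are uniform bits conditioned to sum to it. Give a *group* of $r$ pieces to each of the $m$ slices through the label's entry. The number of groups is $p^{-O(1)}$, so we can choose $r=O(\log(1/p))$ such that there are at most $2^r/100$ groups.

The *record* of a slice of $\mathbb B$ lists its pieces as signs, writing a bit $a$ as $(-1)^a$. A piece of $g^t_{e,S}$ is stored at the address consisting of $\chi(e)$, $S$, $t$, the bit position and the piece number. Unused addresses hold $+1$.

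**The input.** Put $\eta=8\varepsilon\le1$. An entry of $\mathbb I$ over $e\in\mathbb B$ contains the one-hot encoding of $\chi(e)$. For each $S\in\mathcal M$, it also contains a *noisy copy* of the record of $f_S(e)$. In this copy, each sign $a$ is replaced by an independent random sign of mean $\eta a$.

Appendix C constructs a nonexpansive network of the required size. With probability at least $0.99$, its output at the target is within $\varepsilon/2$ of $\beta\omega$, for a fixed $\beta\ge4\varepsilon$. Comparing the answer of an $\varepsilon$-accurate algorithm with $2\varepsilon$ therefore recovers $\omega$ with probability at least $2/3-0.01$. We show that this is impossible at cost $Q\le p^{-\gamma+\tau}\varepsilon^{-2}$.

**Removing the noise.** Let $s=\lfloor1/(8\eta^2)\rfloor$. Call a slice of $\mathbb B$ *exposed* once more than $s$ distinct entries over it have been read. For small $p$, the final set $V$ of exposed slices satisfies
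$$|V|\le\frac{mQ}{s+1}\le8\eta^2mQ\le512\,m\,p^{-\gamma+\tau}\le v.$$

Given the records, the noisy copies are independent. We may thus generate one sequence of copies for each slice of $\mathbb B$, and hand them out in the order in which entries are read.

Let $\mu_\pm$ be the law of $s$ independent signs of mean $\pm\eta$. Each has relative entropy at most $s\eta^2$ with respect to the uniform law. By Pinsker's inequality, the total variation distance between them is at most $\eta\sqrt{2s}\le1/2$. Hence there are probability laws with
$$\mu_\pm=\tfrac12\mu+\tfrac12\mu'_\pm.$$

Toss an independent fair coin for each piece, and call the piece *leaked* if the coin shows heads. Generate its first $s$ noisy values from the appropriate $\mu'_\pm$ if it is leaked, and from $\mu$ otherwise. An observer can then simulate the algorithm exactly if it is told the leaked pieces at the start, and the record of each slice when that slice becomes exposed. With probability at least $0.99$, no group is leaked entirely.

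**The observer learns nothing about $\omega$.** Fix coins for which no group is leaked entirely. Fix also the auxiliary randomness of the algorithm and of the simulation. The polynomials and pieces are jointly uniform on a vector space over $\mathbb F_2$, and the observer is now a decision tree that queries linear forms on this space. At each leaf, $\omega$ is uniform unless it is a sum of queried pieces.

Suppose that it is such a sum. A nonempty proper subset of the $mr$ pieces of one label bit has a uniform sum, independent of the polynomials and of the pieces of all other label bits. So the sum uses all or none of the pieces of each label bit. Every label bit of an entry outside $\mathbb B(V)$ has an unqueried piece. Thus $\omega$ is a sum of label bits of entries in $\mathbb B(V)$.

Every $\mathbb F_2$-linear functional on $\mathbb F$ has the form $x\mapsto\operatorname{Tr}(\lambda x)$. Consequently, for some coefficients $\lambda^t_{e,S}$ supported on $e\in\mathbb B(V)$, the $\mathbb F$-linear form
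$$P^h_{f^*}(0)-\sum\lambda^t_{e,S}\,g^t_{e,S}$$
has identically zero trace. A nonzero linear form is onto $\mathbb F$, so this form vanishes. That contradicts Proposition 4.6.

The algorithm therefore guesses $\omega$ with probability at most $0.51<2/3-0.01$. ∎

### B.6 Proof of Theorem 4.3

By linear programming duality, there is $w\ge0$ with $\sum_dw_d=\rho$ and $\sum_{d\in S}w_d\le1$ for all $S\in\mathcal S$. With $x=\gamma w$, this gives
$$\sum_{d\in S}x_d\le\gamma,\qquad\sum_{d\notin S}x_d\ge1\qquad(S\in\mathcal S).\tag{3}$$
Put
$$q=\big\lceil\max\{2L\ln(2^DK),\ \ln(1/\delta)\}\big\rceil,\qquad J=\lceil\log_2(3/\varepsilon)\rceil,$$
$$A=3\cdot72^2Lq(J+1),\qquad s_j=A4^j,\qquad u_d=q\lceil p^{-x_d}\rceil.$$

**Shared samples.** For every layer $t$, type $S\in\mathcal S$ and $i\le s_J$, draw an independent *box*. It consists of a list of $u_d$ independent uniform indices for each axis $d\notin S$, together with a uniform ordering of the $U=\prod_{d\notin S}u_d$ positions in the product of these lists.

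For a slice $f$ of type $S$, each position specifies a cell of $f$. Let $C_f$ count the positions whose cells are observed, let $e_i(f)$ be the cell at the first such position, and put $W_i(f)=C_f/\mathbb EC_f$. Terms with $C_f=0$ are zero and require no read. We suppress $t$ in this notation. For any fixed function $\psi$,
$$\mathbb E\big[W_i(f)\,\psi(e_i(f))\big]=\text{the mean of $\psi$ over }f\cap\mathbb I.\tag{4}$$

To bound the weights, expand $\mathbb EC_f^q$ as a sum over sequences of $q$ positions. If a position uses a list slot that no earlier position used, its cell is observed with conditional probability at most $2p$, because the fibers are balanced. At each step, at most $q^{D-|S|}$ positions use no new slot, and $q^{D-|S|}\le pU$ by (3). Thus $\mathbb EC_f^q\le(3pU)^q$. Since $\mathbb EC_f\ge pU/2$,
$$\|W_i(f)\|_q\le6.\tag{5}$$

**The estimator.** Set $\hat H^{t,-1}=0$ for all $t\ge0$, and $\hat H^{0,k}=X$ for levels $0\le k\le J$. For $t\ge1$, define
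$$\hat\Pi^{t,k}_f=\sum_{l=0}^k\frac1{s_{k-l}}\sum_{i=1}^{s_{k-l}}W_i(f)\big(\hat H^{t-1,l}-\hat H^{t-1,l-1}\big)(e_i(f)),$$
$$\hat H^{t,k}(e)=\phi_t\Big(\hat H^{t-1,k}(e),\ \big(\hat\Pi^{t,k}_{f_S(e)}\big)_{S\in\mathcal S}\Big).$$
The algorithm returns $\hat H^{L,J}(e^*)$, computing only the values that this recursion requests. The requests do not depend on $X$.

**Accuracy.** Let
$$a_t=\max_{e\in\mathbb I,\ 0\le k\le J}2^k\,\big\|\,|\hat H^{t,k}(e)-H^t(e)|_\infty\big\|_q.$$
Then $a_0=0$. Suppose that $a_{t-1}\le1$. At each fixed entry, every channel of $\hat H^{t-1,l}-\hat H^{t-1,l-1}$ then has $L^q$ norm at most $3\cdot2^{-l}$. This includes $l=0$, because $|H^{t-1}|_\infty\le1$.

Fix $f$, $k$ and a channel. Write that channel of $\hat\Pi_f^{t,k}$ as $\sum_{i\le s_k}Z_i$, where $Z_i$ collects the terms that use box $i$. Let $l(i)$ be the largest $l\le k$ with $i\le s_{k-l}$. The box is independent of the $\sigma$-field $\mathcal F$ generated by the boxes of earlier layers, so (5) gives
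$$\|Z_i\|_q\le6\sum_{l\le l(i)}\frac{3\cdot2^{-l}}{A4^{k-l}}\le\frac{36\cdot2^{l(i)}}{A4^k}.$$
At most $A4^{k-l}$ indices have $l(i)=l$. Therefore
$$\sum_i\big\|Z_i-\mathbb E[Z_i\mid\mathcal F]\big\|_q^2\le\frac{72^2(J+1)}{A4^k}.$$

By (4) and telescoping, $\mathbb E[\hat\Pi_f^{t,k}\mid\mathcal F]$ is the mean of $\hat H^{t-1,k}$ over $f\cap\mathbb I$. Its $L^q$ distance from the true mean is at most $2^{-k}a_{t-1}$. Given $\mathcal F$, the $Z_i$ are independent. Applying Rio's inequality once for each $i$, the squared $L^q$ error of this channel is at most
$$4^{-k}\Big(a_{t-1}^2+\frac{72^2q(J+1)}A\Big)=4^{-k}\Big(a_{t-1}^2+\frac1{3L}\Big).$$

The map $\phi_t$ has at most $2^DK$ scalar arguments, and each satisfies this bound. Taking their maximum multiplies the squared norm by at most $(2^DK)^{2/q}\le\exp(1/L)$. Hence
$$a_t^2\le\exp(1/L)\Big(a_{t-1}^2+\frac1{3L}\Big).$$
By induction, $a_t^2\le t\exp(t/L)/(3L)\le1$ for all $t\le L$. By Markov's inequality, the final error exceeds $3\cdot2^{-J}\le\varepsilon$ with probability at most $3^{-q}\le\delta$.

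**Cost.** The *rank* of box $(t,S,i)$ is the least $j\ge0$ with $i\le s_j$. We claim that whenever an entry $e$ is requested at level $k$, there is a set $\mathcal B$ of boxes with two properties:

- the ranks of the boxes in $\mathcal B$ sum to at most $J-k$;
- each index $e_d$ equals $e_d^*$ or appears in the axis-$d$ list of a box in $\mathcal B$.

For the target, take $\mathcal B=\emptyset$. A request at level $k$ generates a request for the same entry at the same level. It also generates requests at level at most $l$ through boxes of rank at most $k-l$, and adding that box to $\mathcal B$ preserves both properties. This proves the claim. By discarding unused boxes, we may assume that $|\mathcal B|\le D$.

There are at most $2^DLA4^j$ boxes of rank $j$. So the number of possible sets $\mathcal B$ at level $k$ is at most
$$(D+1)\big(2^DLA(J+1)\big)^D4^{J-k}.$$
Given $\mathcal B$ and $S$, the number of possible slices $f_S(e)$ is at most $\prod_{d\in S}(1+Du_d)\le(3Dq)^Dp^{-\gamma}$, by (3).

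Apart from the target, every entry read has the form $e_i(f_S(e))$, where $e$ is requested at some level $k$ and $i\le A4^k$. Multiplying these bounds and summing over $t$, $S$ and $k$ gives $O\big((LqJ)^{O(D)}4^Jp^{-\gamma}\big)$. Since $4^J\le36\varepsilon^{-2}$, the theorem follows. ∎

### B.7 Proof of Theorem 2.1

Take $D=2$ and the full pattern, so that $\rho=2$ and $\gamma=1$. For part 1, apply Theorem 4.1 with $N=\lceil(p\varepsilon)^{-3}\rceil$. This meets the conditions of Theorem 4.1(a) when $\varepsilon^{-2}/\ln(2/p)$ is sufficiently large. Parts 2 and 3 are Theorems 4.2 and 4.3. ∎

## Appendix C. Details of the Architecture in Theorem 4.2

The first layer averages the noisy copy of each record of type $S$ over the slice of type $S$, and discards the raw copies. Suppose for now that these means are exactly $\eta$ times the records. We describe the channels at an entry over $e\in\mathbb B$, writing $x(c)=\mathbf 1\{c=\chi(e)\}$ for its color channels.

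**Recovering the labels.** On arguments in $\{-\eta,\eta\}$, the operation
$$(a,a')\mapsto\max\big(\min(a,a'),\ \min(-a,-a')\big)$$
multiplies the signs and preserves the magnitude. For each color $c$, type $S$, depth $t$ and bit position $j$, use it to combine the $mr$ values at the corresponding addresses of the $m$ records. Call the result $B(c,S,t,j)$. For $a\in\mathbb F$ with bits $a_j$, put
$$G(c,S,t,a)=\max\Big(0,\ \min_j\,(-1)^{a_j}B(c,S,t,j)\Big).$$
Then $G\ge0$, and $G(\chi(e),S,t,a)=\eta\,\mathbf 1\{a=g^t_{e,S}\}$. The channels $x$ and $G$ are copied through all later layers.

**Recovering the polynomials.** Put $\theta=4b/(pn)$ and $\beta_t=\eta(1-\theta)^t$. Below, $P$ and $Q_{S'}$ range over the polynomials of degree less than $2b$. Start from the constants $z^0(S,P)=\eta\,\mathbf 1\{P=0\}$, and define
$$y^t(S,P)=\max_{c,\,(Q_{S'})_{S'\in\mathcal M}}\min\Big\{x(c),\ \min_{S'}z^{t-1}(S',Q_{S'}),\ G\Big(c,S,t,\big(P-\textstyle\sum_{S'}Q_{S'}\big)(\alpha(c,S,t))\Big)\Big\},$$
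$$z^t(S,P)=\max\big(0,\ \Pi_S\,y^t(S,P)-\theta\beta_{t-1}\big).$$

We claim that $z^t(S,P)=\beta_t\,\mathbf 1\{P=P^t_{f_S(e)}\}$. This holds for $t=0$. Suppose that it holds for $t-1$. In the definition of $y^t$, only the true color and the true previous polynomials can give a nonzero minimum. By (1), $y^t(S,P)$ equals $\beta_{t-1}$ if $P$ agrees with $P^t_{f_S(e)}$ at $\alpha(\chi(e),S,t)$, and equals $0$ otherwise.

A slice of $\mathbb I$ has equally many entries over each entry of the corresponding slice of $\mathbb B$. The latter has at least $pn/2$ entries, with distinct evaluation points. A wrong polynomial agrees with the true one at fewer than $2b$ points, so its mean is at most $\theta\beta_{t-1}$. The true polynomial has mean $\beta_{t-1}$. This proves the claim.

**The output.** Layer 1 computes $G$ and $y^1$. Layer $t+1$ pools $y^t$ and computes $z^t$, followed by $y^{t+1}$ if $t<h$. Layer $h+1$ outputs
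$$\max_{P:\ \operatorname{Tr}P(0)=1}z^h(S^*,P),$$
which equals $\beta_h\omega$ at the target. Since $b$ is constant, $h\theta=O(1/\log(1/p))$. So $\beta=\beta_h\ge\eta/2=4\varepsilon$ for small $p$.

Every channel is obtained from the arguments of its layer and from constants by minima, maxima, negations and additive shifts. All layers are therefore nonexpansive.

It remains to account for the noise in the first means. Every slice of $\mathbb I$ has at least $R$ entries, and the number of slices is polynomial in $R$. For large $R$, Hoeffding's inequality shows that, with probability at least $0.99$, all these means are within $\varepsilon/2$ of their ideal values. By nonexpansiveness, so is the output.

**Size.** The depth is $h+1=O(\log(1/p))$. We have $|\mathbb F|=O(\sigma h)$, and there are $|\mathbb F|^{2b}$ polynomials. The width and the number of operations in each layer are thus $(\sigma\log(1/p))^{O(1)}$. In general $\sigma\le n^D=p^{-O(1)}$. For the full layer, the maximal slices are fibers, so $\sigma\le2pn=O(\log^2(1/p))$. ∎
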